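# A short proof of a theorem of alternative, with applications to generalized fractional programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang, Yang and Teo proved a theorem of alternative with strictly positive multipliers for a lower semicontinuous map $f$ from a compact set into $\mathbb{R}^n$ whose translates $f-\epsilon$, $\epsilon>0$, are generalized subconvexlike. We prove it by minimizing a sum of exponentials, whose terms at a minimizer are the multipliers. No separation theorem or earlier theorem of alternative is used. The same argument gives their two strong duality theorems on compact sets and, under Karlin's constraint qualification, their saddle-point theorem, each under its original generalized subconvexlikeness and semicontinuity assumptions.

*Keywords:* Theorems of alternative; Generalized subconvexlikeness; Positive multipliers; Generalized fractional programming; Duality; Saddle points

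## 1. Introduction

Let $f_i,g_i$ $(1\le i\le p)$ and $h_j$ $(1\le j\le m)$ be real functions on a set $K\subset\mathbb{R}^d$, with every $g_i$ positive. They define the generalized fractional program

$$
\bar\theta=\inf\Big\{\max_{1\le i\le p}\frac{f_i(x)}{g_i(x)}\ \Big|\ x\in K,\ h_j(x)\le 0,\ j=1,\dots,m\Big\}. \tag{P}
$$

We suppose throughout that (P) has a feasible point.

Crouzeix et al. [1] studied duality for (P) with linear data, and Jagannathan and Schaible [2] approached it through Farkas' lemma. In 1992, Yang [3] extended the convex theorem of alternative of Fan et al. [4] to generalized subconvexlike functions. From this extension, Yang, Yang and Teo [5, Theorem 2.2] deduced a theorem of alternative on compact sets in which every multiplier is strictly positive. That theorem is the main result of [5] and the basis of its duality theory. Other Gordan-type theorems under weakened convexity are due to Frenk and Kassay [6], Ruiz Galán [7] and Páles [8].

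Obtaining multipliers by minimizing exponentials is a known idea. Borwein and Lewis [9, Section 2.2] prove Gordan's linear theorem in this way, by a method associated with Hiriart-Urruty. Rogers [10] constructs equivalent martingale measures from an exponential minimization, and Fontana and Runggaldier [11, Theorem 2.12] follow his idea on a cone of trading strategies. These arguments are the closest to ours. Recently, Nesterov [12] obtained interior solutions of linear conic systems from the gradient of a barrier at a minimizer. What we add is the observation that generalized subconvexlikeness directly supplies the comparison needed by the exponential method, provided that one minimizes over a scale factor as well as over the point.

In Section 2 we use this observation to prove [5, Theorem 2.2] at full strength. The whole proof consists of Lemma 2.1 and the proof of Theorem 2.1. We then record two variants of the argument. They give the duality theorems of [5] for compact $K$ in Section 3, and its saddle-point theorem, under Karlin's constraint qualification, in Section 4.

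## 2. Theorems of alternative

Inequalities between vectors, strict or not, are componentwise, and so is lower semicontinuity. We write $e=(1,\dots,1)^T$ and

$$
E(w)=\sum_{i=1}^n\exp(w_i),\qquad w\in\mathbb{R}^n .
$$

**Definition 2.1** (see [3,5]). Let $\Gamma$ be a nonempty set. A map $\varphi:\Gamma\to\mathbb{R}^n$ is *generalized subconvexlike* (with respect to $\mathbb{R}^n_+$) if some vector $\rho>0$ has the following property. Whenever $x,y\in\Gamma$, $\alpha\in(0,1)$ and $\eta>0$, there are $z\in\Gamma$ and $k>0$ with

$$
k\varphi(z)\le\alpha\varphi(x)+(1-\alpha)\varphi(y)+\eta\rho. \tag{2.1}
$$

If one can always take $k=1$, then $\varphi$ is *subconvexlike*.

**Lemma 2.1.** *Let $\varphi:\Gamma\to\mathbb{R}^n$ be generalized subconvexlike, and put $\mu=\inf\{E(k\varphi(z))\mid k\ge0,\ z\in\Gamma\}$. Then*

$$
E\big(s\varphi(y)+t\varphi(x)\big)\ge\mu,\qquad\forall x,y\in\Gamma,\ s\ge0,\ t>0.
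$$

**Proof.** For $s=0$ this holds by the definition of $\mu$. For $s>0$, take $\alpha=t/(s+t)$ in (2.1) and multiply by $s+t$. Since $E$ increases in each variable,

$$
\mu\le E\big((s+t)k\varphi(z)\big)\le E\big(s\varphi(y)+t\varphi(x)+(s+t)\eta\rho\big).
$$

Now let $\eta\downarrow0$. □

**Theorem 2.1** ([5, Theorem 2.2]). *Let $\Gamma$ be a nonempty compact subset of a real normed space, and let $f:\Gamma\to\mathbb{R}^n$ be lower semicontinuous. Suppose that $f-\epsilon$ is generalized subconvexlike for every vector $\epsilon>0$. Then the system $f(x)\le0$ has no solution in $\Gamma$ if and only if there is a vector $\lambda>0$ with*

$$
\lambda^Tf(x)>0,\qquad\forall x\in\Gamma.
$$

**Proof.** Such a $\lambda$ clearly excludes a solution. Conversely, if there is no solution, the lower semicontinuous function $\max_i f_i$ has a positive minimum $2\delta$ on $\Gamma$. Then $\varphi=f-\delta e$ is lower semicontinuous and generalized subconvexlike, and $\max_i\varphi_i\ge\delta$.

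The function $(k,z)\mapsto E(k\varphi(z))$ is lower semicontinuous on $[0,\infty)\times\Gamma$, because each $k\varphi_i(z)$ is. (If $(k_j,z_j)\to(k,z)$ and $c<\varphi_i(z)$, then eventually $k_j\varphi_i(z_j)\ge k_jc$, and $k_jc\to kc$.) It is also at least $\exp(k\delta)$, and $\Gamma$ is compact, so it attains its infimum $\mu$ at some $(\bar k,\bar z)$. Put

$$
\lambda_i=\exp\big(\bar k\varphi_i(\bar z)\big)>0,\qquad i=1,\dots,n. \tag{2.2}
$$

Lemma 2.1 with $(s,y)=(\bar k,\bar z)$ reads

$$
\sum_{i=1}^n\lambda_i\exp\big(t\varphi_i(x)\big)\ge\sum_{i=1}^n\lambda_i,\qquad\forall x\in\Gamma,\ t>0. \tag{2.3}
$$

The two sides agree at $t=0$, so the derivative of the left side there is nonnegative:

$$
\lambda^T\varphi(x)\ge0,\qquad\forall x\in\Gamma. \tag{2.4}
$$

Hence $\lambda^Tf(x)\ge\delta\lambda^Te>0$ for all $x\in\Gamma$. □

**Corollary 2.1** ([5, Corollary 2.1]). *The equivalence in Theorem 2.1 holds for every lower semicontinuous subconvexlike map $f:\Gamma\to\mathbb{R}^n$ on such a compact set $\Gamma$.*

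**Proof.** When $k=1$, subtracting a constant vector from the map leaves (2.1) unchanged. □

**Remark 2.1.** The shift from $f$ to $f-\delta e$ is taken from [5]. After the shift, the proof in [5] quotes Yang's theorem [3], which is usually proved by showing that an associated cone is convex and applying a separation theorem. The resulting multiplier may have zero components, so a further perturbation argument is needed. Here one minimization replaces the convexity argument, the separation and the perturbation, and positivity is read off from (2.2).

For the applications we need two variants that assume nothing about translates. Part (b) is Yang's theorem [3] in the case of the cone $\mathbb{R}^n_+$.

**Theorem 2.2.** *Let $\Gamma$ be a nonempty set and let $\varphi:\Gamma\to\mathbb{R}^n$ be generalized subconvexlike.*

(a) *If $\Gamma$ is a compact subset of a real normed space, $\varphi$ is lower semicontinuous, and $\varphi(x)\le0$ has no solution in $\Gamma$, then (2.4) holds for some $\lambda>0$.*

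(b) *If $\varphi(x)<0$ has no solution in $\Gamma$, then (2.4) holds for some $\lambda\ge0$, $\lambda\ne0$.*

**Proof.** (a) The function $\max_i\varphi_i$ has a positive minimum $\delta$. The proof of Theorem 2.1, from its second paragraph up to (2.4), therefore applies without change.

(b) Every vector $k\varphi(z)$ with $k\ge0$ has a nonnegative component, so $\mu\ge1$. Choose $k_j\ge0$ and $z_j\in\Gamma$ with $E(k_j\varphi(z_j))\to\mu$. The terms of these sums are positive and bounded. After passing to a subsequence, the limits

$$
\lambda_i=\lim_{j\to\infty}\exp\big(k_j\varphi_i(z_j)\big)\ge0
$$

therefore exist, and $\sum_i\lambda_i=\mu\ge1$. Applying Lemma 2.1 with $(s,y)=(k_j,z_j)$ and letting $j\to\infty$ gives (2.3), and hence (2.4). □

**Remark 2.2.** The inequality in Theorem 2.2(a) cannot be made strict. Let $\Gamma=\{-1,1\}$ and $\varphi(x)=(x,-x)^T$. A convex combination of values of $\varphi$ is either a positive multiple of a value or zero, and in the latter case (2.1) holds with $\rho=e$ and $k=\eta$. Thus Theorem 2.2(a) applies, yet $\lambda^T\varphi(-1)=-\lambda^T\varphi(1)$ for every $\lambda$. In view of Theorem 2.1, this also shows that translation can destroy generalized subconvexlikeness.

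## 3. Duality for generalized fractional programming

Write $F=(f_1,\dots,f_p)^T$, $G=(g_1,\dots,g_p)^T$ and $h=(h_1,\dots,h_m)^T$. For $x\in K$, $u\in\mathbb{R}^p_+\setminus\{0\}$ and $v\in\mathbb{R}^m_+$, let

$$
GL(x,u,v)=\frac{u^TF(x)+v^Th(x)}{u^TG(x)},\qquad
GK(x,v)=\max_{1\le i\le p}\frac{f_i(x)}{g_i(x)}+\sum_{j=1}^m\max_{1\le i\le p}\frac{v_jh_j(x)}{g_i(x)}.
$$

The two dual problems of [5], adapted there from models of Xu, have the values

$$
v(D_1)=\sup_{u>0,\,v>0}\ \inf_{x\in K}GL(x,u,v),\qquad
v(D_2)=\sup_{v>0}\ \inf_{x\in K}GK(x,v).
$$

The next three statements are Theorems 3.1–3.3 of [5]. We pass from multipliers to dual values as is done there.

**Theorem 3.1** (Weak duality). *Let $x$ be feasible for* (P), *and put $r=\max_i f_i(x)/g_i(x)$. Then $GL(x,u,v)\le r$ and $GK(x,v)\le r$ for all $u\in\mathbb{R}^p_+\setminus\{0\}$ and $v\in\mathbb{R}^m_+$. In particular, $v(D_1)\le\bar\theta$ and $v(D_2)\le\bar\theta$.*

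**Proof.** We have $F(x)\le rG(x)$, $G(x)>0$ and $v_jh_j(x)\le0$ for every $j$. □

If $\bar\theta=-\infty$, both dual values thus equal $\bar\theta$. From now on $\bar\theta$ is finite. By its definition,

$$
\text{every }x\in K\text{ satisfies }\ \max_j h_j(x)>0\ \text{ or }\ \max_i\big(f_i(x)-\bar\theta g_i(x)\big)\ge0. \tag{3.1}
$$

When $K$ is compact and $G$ is lower semicontinuous, we put $\gamma=\min_i\min_{x\in K}g_i(x)>0$.

**Theorem 3.2.** *Let $K$ be compact and $G$ lower semicontinuous. Suppose that $(F-\bar\theta G+\epsilon e,\,h)$ is lower semicontinuous and generalized subconvexlike on $K$ for every real $\epsilon>0$. Then $v(D_1)=\bar\theta$.*

**Proof.** Fix $\epsilon>0$. By (3.1) and Theorem 2.2(a), there are $u>0$ and $v>0$ with

$$
u^T\big(F(x)-\bar\theta G(x)+\epsilon e\big)+v^Th(x)\ge0,\qquad\forall x\in K.
$$

Dividing by $u^TG(x)\ge\gamma u^Te$ gives $GL(x,u,v)\ge\bar\theta-\epsilon/\gamma$ on $K$. Hence $v(D_1)\ge\bar\theta-\epsilon/\gamma$. Let $\epsilon\downarrow0$ and use Theorem 3.1. □

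**Theorem 3.3.** *Let $K$ be compact and $G$ lower semicontinuous. Suppose that $(\max_i(f_i-\bar\theta g_i)+\epsilon,\,h)$ is lower semicontinuous and generalized subconvexlike on $K$ for every real $\epsilon>0$. Then $v(D_2)=\bar\theta$.*

**Proof.** Fix $\epsilon>0$. By (3.1), Theorem 2.2(a) provides a positive multiplier, which we scale to the form $(1,v)$. Thus

$$
\max_i\big(f_i(x)-\bar\theta g_i(x)\big)+\epsilon+v^Th(x)\ge0,\qquad\forall x\in K.
$$

Given $x$, let the index $l$ attain this maximum, and divide by $g_l(x)$. We obtain

$$
GK(x,v)\ge\frac{f_l(x)+v^Th(x)}{g_l(x)}\ge\bar\theta-\frac{\epsilon}{\gamma}.
$$

Hence $v(D_2)\ge\bar\theta-\epsilon/\gamma$. Let $\epsilon\downarrow0$ and use Theorem 3.1. □

**Remark 3.1.** In [5] these two results are deduced from the theorem numbered 2.1 here. Its hypothesis involves translates of all components, including those of $h$, and such translates do not appear in the assumptions of the duality theorems (compare Remark 2.2). Theorem 2.2(a) applies under the assumptions as stated.

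## 4. Saddle-point type optimality for generalized fractional programming

In this section no compactness or semicontinuity is assumed. Let $\Lambda=\{u\in\mathbb{R}^p_+\mid u^Te=1\}$.

**Definition 4.1.** A point $(\bar x,\bar u,\bar v)\in K\times\Lambda\times\mathbb{R}^m_+$ is a *$GL$-saddle point* of (P) if

$$
GL(\bar x,u,v)\le GL(\bar x,\bar u,\bar v)\le GL(x,\bar u,\bar v),\qquad\forall x\in K,\ u\in\Lambda,\ v\in\mathbb{R}^m_+.
$$

Theorem 4.1 of [5] assumes a constraint qualification without naming one, and uses it only to exclude a zero multiplier for the objective. We take Karlin's condition:

$$
\text{no }v\in\mathbb{R}^m_+\setminus\{0\}\text{ satisfies }v^Th(x)\ge0\text{ for all }x\in K. \tag{CQ}
$$

It holds in particular under Slater's condition, that $h(x)<0$ for some $x\in K$.

**Theorem 4.1.** *Let $\bar x$ be an optimal solution of* (P). *Suppose that $(F-\bar\theta G,\,h)$ is generalized subconvexlike on $K$ and that* (CQ) *holds. Then there are $\bar u\in\Lambda$ and $\bar v\in\mathbb{R}^m_+$ for which $(\bar x,\bar u,\bar v)$ is a $GL$-saddle point and $\bar v^Th(\bar x)=0$.*

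**Proof.** By (3.1) and Theorem 2.2(b), there is a nonzero $(\bar u,\bar v)\ge0$ with

$$
\bar u^T\big(F(x)-\bar\theta G(x)\big)+\bar v^Th(x)\ge0,\qquad\forall x\in K.
$$

Condition (CQ) forces $\bar u\ne0$, so we may scale the pair to have $\bar u\in\Lambda$. Dividing by $\bar u^TG(x)$, and applying Theorem 3.1 at $\bar x$, we get

$$
GL(\bar x,u,v)\le\bar\theta\le GL(x,\bar u,\bar v),\qquad\forall x\in K,\ u\in\Lambda,\ v\in\mathbb{R}^m_+. \tag{4.1}
$$

The choice $(x,u,v)=(\bar x,\bar u,\bar v)$ shows that $GL(\bar x,\bar u,\bar v)=\bar\theta$, so (4.1) is the saddle-point property. The choice $(x,u,v)=(\bar x,\bar u,0)$ gives $\bar v^Th(\bar x)\ge0$, and the feasibility of $\bar x$ gives the reverse inequality. □
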